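# LEARNING RANDOM DFA: WHAT A CORRECTION IS WORTH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A correction query returns the least string that completes a given word to a word of the target language. We determine how many membership queries such an answer is worth when the target is a random deterministic finite automaton (DFA) with $n$ states over $k$ letters. Exact identification takes asymptotically $MQ=(k-1)\nu n\log_2 n$ membership queries, where $\nu n$ is the typical number of accessible states. With corrections of average length $\ell\to\infty$ it takes asymptotically $MQ/(\ell\log_2 k)$ queries, for every $\ell$ up to the length of the longest correction. The upper bounds are attained in polynomial time without equivalence queries, and the lower bounds hold for all learners. For the uniformly random DFA, corrections save a factor asymptotic to $\log_2\log_2 n$, although a typical correction has bounded length.

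**Keywords:** query learning, learning DFA, correction query, membership query, random automaton

## 1. Introduction

Angluin [1] showed that DFA can be identified in polynomial time from membership queries (MQ) and equivalence queries. Becerra-Bonache, Bibire and Dediu [3] replaced membership queries by *correction queries* (CQ), in which the teacher says how to complete the queried word. Comparing their algorithm with Angluin's, they argued informally that

$$CQ\le MQ/\ell,$$

where $\ell$ is the average length of the teacher's answers. They also proposed to do without equivalence queries.

Later work found that the worst-case complexity of their algorithm is no better than Angluin's, while experiments showed considerable savings on average [4]. Bounds in terms of repetitions among the corrections appear in [10], and results for special language classes in [12]. None of these determines the average saving.

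We ask whether the rule $MQ/\ell$ describes the queries themselves. *On a random DFA, how does the best learner that asks for corrections compare with the best learner that asks for membership?*

It is classical that words of length $\log_k\log n+O(1)$ separate the inequivalent states of almost every automaton [13]. So $O(n\log n)$ queries of either kind suffice for a uniformly random DFA, and counting shows that this order is right for membership queries. Related results concern label queries [2], the size of the minimal automaton [5] and passive learning [7]. We know of no earlier determination of the constant for membership queries, and of no $o(n\log n)$ bound for corrections.

We find both complexities, with their constants. Over two letters, the rule of [3] holds between optimal learners as an asymptotic equality. Over $k$ letters the divisor is $\ell\log_2k$. Moreover, the learner can choose $\ell$. In a uniformly random DFA, most states have corrections of bounded length, and only a vanishing fraction have corrections of length near $\log_k\log n$. Our learner makes almost all of its queries end in these rare states, and each answer still describes the state it wants to identify. It prepares this with $O(n^{1/10})$ queries, before it has learned any appreciable part of the target.

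The first step, which compresses the state set by iterated powers, extends a construction of Nicaud [11] for synchronizing words. The main new step finds one word that sends polynomially many states to individually prescribed answers. Our local analysis of pairs of states is of a kind also used for synchronization, for instance in [9].

Section 2 fixes the model and states three remarks, which are proved in the Annex. Section 3 gives the algorithm and its analysis. Section 4 proves the matching lower bounds and compares the two kinds of query. Section 5 discusses limitations.

## 2. Preliminaries

The alphabet $\Sigma$ is fixed and has $k\ge2$ letters, two of which are $a$ and $b$. The empty word is $\lambda$, and $\log$ means $\log_2$. We write *whp* for "with probability tending to 1 as $n\to\infty$".

The target is a DFA $(Q,\Sigma,\delta,q_0,F)$ with $|Q|=n$, accepting a language $L$. Its $kn$ transitions are independent and uniform in $Q$. Independently, each state is final with probability $p=p(n)$, where

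$$n^{-o(1)}\le p\le 1/2 .$$

The case $p=1/2$ is the uniformly random DFA. We abbreviate $\delta(q,w)$ to $qw$. Two states are *equivalent* if they accept the same language. By a theorem of Grusho [8] (see also [6]), the number $N$ of accessible states is whp $(\nu+o(1))n$, where $\nu$ is the positive solution of $1-\nu=e^{-k\nu}$.

A *membership query* on $u$ tells whether $u\in L$. A *correction query* on $u$ returns the least $v$ with $uv\in L$, ordering words by length and then lexicographically. It returns a special symbol if there is no such $v$. In both cases the answer depends only on the state $q=q_0u$, and we denote it by $\mathrm{ans}(q)$. The learner knows $n$ and $p$. Put

$$I=(k-1)\,\nu\, n\log n,\qquad \ell_{\max}=\log_k\frac{\ln n}{p}.$$

Then $\ell_{\max}\to\infty$ and $\ell_{\max}=o(\log n)$.

An *exploration* from $U\subseteq Q$ starts with $U$ as the set of known states and repeatedly reveals a transition leaving a known state. The transition is *surplus* if its target was already known.

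**Remark 1** Whp, for every set $U$ of one or two states, every exploration that stays within distance $\ell_{\max}+5$ of $U$ has at most $|U|$ surplus transitions.

**Remark 2** Whp every state has a correction of length at most $\ell_{\max}+4$.

Let $\pi$ be a probability distribution on a set of $m\le n$ points, and let $\sigma=(\sum_x\pi(x)^2)^{1/2}$ be its *norm*. Note that $\sigma\ge m^{-1/2}$. A *$\pi$-map* is a random map $f$ of this set to itself whose values are independent with law $\pi$. Let $Z$ be its set of cyclic points. The *depth* $d(x)$ is the number of steps from $x$ to $Z$. For a fixed function $g$, let $\mathrm{coll}(g)$ be the probability that $g$ takes the same value on two independent samples from $\pi$.

**Remark 3** The following hold with absolute implied constants.

1. $\Pr[x\in Z]=O(\pi(x)/\sigma)$. In particular, $\mathbb E|Z|=O(\sqrt m)$.
2. $\mathbb E\,\mathrm{coll}(f^n)=O(\sigma^{1/3})$.
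3. If $\sigma$ is small enough, then with probability at least $1/(4m)$ the map $f$ has exactly one cycle, $\mathrm{coll}(f^n)=O(\sigma^{1/2})$, and $\mathrm{coll}(d)=O(\sigma)$.

## 3. Learning by Steering Algorithm (LSA)

**Theorem 1** *For every $\varepsilon>0$, there are randomized polynomial-time learners that whp output a DFA accepting $L$ and use only the following queries.*

1. *At most $(1+\varepsilon)I$ membership queries.*
2. *At most $(1+\varepsilon)I/(\ell\log k)$ correction queries, whose answers have average length at most $\ell$. Here $\ell=\ell(n)\le\ell_{\max}$ is given to the learner and tends to infinity.*

We prove both parts together, through Lemmas 2 to 6. Fix a *palette* $\mathcal P$ of $D$ possible answers. For membership queries, $\mathcal P=\{\text{yes},\text{no}\}$. For correction queries, $\mathcal P=\Sigma^h$, where $h=\lfloor(1-\varepsilon')\ell\rfloor$ and $\varepsilon'>0$ is a small constant. In both cases $D=n^{o(1)}$. We aim at about $I/\log D$ queries.

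### 3.1. Compressing the State Set

Define

$$z_0=a^n,\qquad z_j=z_{j-1}\,(b^jz_{j-1})^n\quad(j\ge1).$$

Let $R_j=Qz_j$. Let $\pi_j$ be the law of $qz_j$ for uniform $q$, and let $\sigma_j$ be its norm. The word $b^jz_{j-1}$ induces a map $f_j$ of $R_{j-1}$ to itself, and $z_j$ acts as $z_{j-1}$ followed by $f_j^n$. So $R_j$ is the set of cyclic points of $f_j$, and $\sigma_j^2=\mathrm{coll}(f_j^n)$ with respect to $\pi_{j-1}$. The same holds for $j=0$ if $f_0$ is the action of $a$ and $\pi_{-1}$ is uniform on $Q$.

Fix $\eta=7^{-7}/200$ and an integer $J$ with $2^{-J}<\eta/3$. Put

$$r=\lceil n^{\eta}\rceil,\qquad M=\lceil n^{1/50}\rceil .$$

We use two stages of the construction. For stage 6 we drop the index and write $z,R,\pi,\sigma$. The states of $R_J\subseteq R$ are called *tokens*.

**Lemma 2** *The target can be coupled to agree whp with an experiment that makes the following draws in order, each with fresh randomness:*

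1. *the $a$-transitions;*
2. *for $j=1,\dots,M-1$, the states $xb^j$ with $x\in R_{\min(j-1,6)}$, independently and uniformly;*
3. *the bits "$xb^Mw\in F$" with $x\in R$ and $|w|\le\ell_{\max}$, independently and each true with probability $p$.*

*Moreover, whp, for all $0\le j\le J$,*

$$|R_j|\le n^{2^{-j-1}}\log^2n,\qquad \sigma_j\le n^{-7^{-j-1}/2}.\tag{1}$$

*Proof.* In the experiment, $f_j$ is a $\pi_{j-1}$-map given the earlier draws. Remark 3 and Markov's inequality give whp $|R_j|\le|R_{j-1}|^{1/2}\log n$ and $\sigma_j^2\le\sigma_{j-1}^{1/3}\log n$. Induction yields (1).

For the coupling, reveal the target in the same order. Round $j$ reveals the $b$-transitions leaving the states $xb^{j-1}$. We must check that whp these states are distinct and their $b$-transitions are still unrevealed. This is clear in round 1.

For round 2 we argue as in [11]. The states $xb$ with $x\in R_1$ are distinct, because $f_1$ permutes $R_1$. Given $f_1$, the state $xb$ is uniform in the fibre of $a^n$ over $y=f_1(x)$. This fibre has $n\pi_0(y)$ elements, exactly one of which lies in $R_0$. Given the $a$-transitions, the expected number of $x\in R_1$ with $xb\in R_0$ is therefore

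$$\sum_{y\in R_0}\frac{\Pr[y\in R_1]}{n\pi_0(y)}=O(|R_0|^{3/2}/n)=o(1).$$

Call a state *seen* if it lies in $R_0$ or is the target of a revealed transition not labelled $a$. Rounds $2,\dots,M-1$ reveal at most $n^{1/4+o(1)}$ transitions, and at most $n^{1/2+o(1)}$ states are ever seen. So whp none of these transitions leads to a seen state. This proves item 2.

For item 3 it suffices that the states $xb^Mw$ be distinct whp. Let $g=\lfloor\ell_{\max}\rfloor$. Three independent uniform states have the same image under $a^g$ with probability $O(g^4/n^2)$, since the second and third paths must each hit an earlier path. So the cubes of the fibre sizes of $a^g$ have expected sum $O(g^4n)$. Hence whp all fibres of all $a^i$ with $i\le g$ have size at most $n^{1/3+o(1)}$.

Now reveal the states $xb^M$, and then the transitions not labelled $a$ along the words $w$, in order of length. There are at most $n^{1/128+o(1)}$ steps. Each produces a uniform state $y$, and we then mark $y,ya,\dots,ya^g$ as seen. The probability that one of them was seen before is at most $n^{1/2+1/3-1+o(1)}$, so whp this never happens. A repetition among $y,\dots,ya^g$ would put one of them in $R_0$, so it is excluded too. □

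Until the end of Section 3.2 we work in this experiment and assume (1). In particular, $|R|\le\bar m:=\lceil n^{1/100}\rceil$ and $\sigma\le n^{-100\eta}$.

The words $b^iz$ with $J<i<M$ act on $R$ as independent $\pi$-maps. We call them *random moves*. We reserve four disjoint groups of them, of sizes $r$, $r$, $\lceil\bar m\log n\rceil$ and $r^3+1$.

The *colour* of $x\in R$ is $\mathrm{ans}(xb^M)$ if this answer lies in $\mathcal P$, and "other" if not. Colours are independent of each other and of the random moves. Each palette colour has probability $n^{-o(1)}$. This is clear for membership queries. A word of length $h$ has fewer than $2k^h$ predecessors, so it is the correction with probability at least

$$p(1-p)^{2k^h}\ge p\,e^{-4pk^h}=n^{-o(1)},$$

because $pk^h\le k^{-\varepsilon'\ell}\ln n$.

The $\pi$-mass of a colour has variance at most $\sigma^2$. By Chebyshev's inequality, whp every palette colour has mass at least some $\mu=n^{-o(1)}$. We fix such a colouring.

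**Lemma 3** *With $r^2$ queries, the learner whp obtains a list of words in which each token is reached from $q_0$ by exactly one word.*

*Proof.* By (1), $|R_{J-1}|\le n^{\eta/3}$. By Remark 3(1), the probability that some token has $\pi_{J-1}$-mass below $n^{-2\eta/3}$ is $O(n^{-2\eta/3}|R_{J-1}|^{3/2})=o(1)$. Since $f_J^n$ permutes the tokens, whp they all have $\pi_J$-mass at least $n^{-2\eta/3}$.

Let $i$ range over the first group. The words $zb^iz_J$ reach $r$ independent samples from $\pi_J$, and hence whp reach every token.

To remove duplicates, follow each of these words by each random move of the second group and ask for the colour. Two different tokens get different colours with probability at least $\mu^2$, independently for each move. The failure probability is at most $r^2(1-\mu^2)^r=o(1)$. □

### 3.2. Steering the Tokens

**Lemma 4** *Suppose the learner chooses at most $r$ functions from the tokens to $\mathcal P$, using its coins and the list of Lemma 3. With at most $n^{1/10}$ queries, it whp finds for each chosen function $G$ a word $e_G$ such that*

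$$\mathrm{ans}(x\,e_G)=G(x)\quad\text{for every token }x.$$

*Proof.* We first construct two words that act differently on only a small part of $R$.

Whp some move $y$ of the third group acts as a map $f$ with the properties of Remark 3(3). Let $\kappa$ be its cycle length. The points of any one depth have total mass $O(\sigma^{1/2})=o(1/r)$. So for some $0\le\theta<\bar m$, the set $\Delta=\{x:d(x)>\theta\}$ has mass

$$\gamma\in\left[\frac1{8r},\frac1{4r}\right].$$

Put $s_0=y^\theta$ and $s_1=y^{\theta+\kappa}$. For $x,x'\in R$ and $i,j\in\{0,1\}$,

$$xs_0\ne xs_1\iff x\in\Delta,\qquad xs_i=x's_j\ \Longrightarrow\ f^n(x)=f^n(x').\tag{2}$$

Let $K=r^3$, and let $y_0,\dots,y_K$ be the moves of the fourth group. For $\beta\in\{0,1\}^K$ define

$$e(\beta)=y_0\,s_{\beta_1}y_1\,s_{\beta_2}y_2\cdots s_{\beta_K}y_K\,b^M .$$

*The search.* Start with $\beta=0$ and handle the tokens in order. At step $j$, try $\beta$ and the $K$ vectors that differ from it in one bit. Replace $\beta$ by the first of these whose word gives the prescribed answers on tokens $1,\dots,j$. If there is none, the search fails.

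A search costs at most $V=r^2(K+1)$ queries, and its last step verifies the result on all tokens. The learner does not know $(y,\theta,\kappa)$, so it tries every triple. The total cost for all functions is at most $n^{3/100+6\eta+o(1)}\le n^{1/10}$. It remains to show that the search succeeds for the right triple.

*An independent model.* Give each token its own random tree with levels $0,\dots,K$. Every node has an independent label with law $\pi$. Above the last level, a node with label in $\Delta$ has two children, one for each bit. Any other node has one child, used for both bits. A vector $\beta$ selects a path, and the outcome is the colour of its last label.

A label at level $i$ represents the position of the token after $y_i$. Reveal the values of the moves only as the search needs them. By (2), different children evaluate a move at different points, unless two visited nodes of one level have labels with the same image under $f^n$. Until that happens, the real search can be coupled exactly with the search on the trees.

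At most $V$ nodes are visited per level, and their labels, in order of first visit, are independent samples from $\pi$. The coupling therefore fails with probability at most

$$KV^2\,\mathrm{coll}(f^n)=O(r^{13}\sigma^{1/2})=O(n^{-37\eta}).$$

*Success on the trees.* For a fixed token and vector, the number of branching nodes on the path is binomial with mean $K\gamma\le r^2/4$. It exceeds $r^2/2$ with probability $e^{-\Omega(r^2)}$. The search only meets vectors with at most $r$ ones, and there are $e^{O(r\log r)}$ of those. So, except with probability $e^{-\Omega(r^2)}$, all their paths have at most $r^2/2$ branching nodes.

At step $j$ there are then at least $K/2$ bits that can be flipped singly without changing the path of any earlier token. Both $\beta$ and this set of bits are independent of the tree of token $j$. For each such bit, with probability at least $\gamma\mu$, the path of token $j$ branches there and the other branch ends in the required colour. These events are independent, since the side paths are disjoint. Thus step $j$ fails with probability at most

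$$(1-\gamma\mu)^{K/2}\le e^{-\mu r^2/16}.$$

A union bound over all steps and functions completes the proof. □

### 3.3. Rows and Signatures

Fix a large constant $\Lambda$, and put

$$t=\left\lceil\frac{\log n}{\Lambda\log D}\right\rceil,\qquad B=D^t .$$

Then $t\to\infty$ and $n^{1/\Lambda}\le B\le n^{1/\Lambda+o(1)}$. We take $\Lambda$ so large that $B+t\le r$ for large $n$ and, by (1), $B\sigma_J\to0$.

The learner gives each token an independent uniform code in $\mathcal P^t$. Let $H(q)$ be the code of $qz_J$. The fraction of states with a given value of $H$ has mean $1/B$ and variance at most $\sigma_J^2/B$. By Chebyshev's inequality and a union bound, whp

$$\text{each value of }H\text{ is taken by at most }2n/B\text{ states.}\tag{3}$$

Apply Lemma 4 to the $t$ coordinates of the code and to the indicators of its $B$ values, using two palette colours for the indicators. Queries of the form $uz_Je_G$ now provide two operations for every word $u$:

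- *read* $H(q_0u)$, with $t$ queries;
- *test* whether $H(q_0u)$ equals a given value, with one query.

All answers to these queries lie in $\mathcal P$.

We now return to the actual target. Let $E=\bigcup_{0\le j<J}R_0b^j$, so that whp $|E|\le n^{1/2+o(1)}$. The function $H$ is determined by the codes, the $a$-transitions and the $b$-transitions leaving $E$. Call this information $\mathcal F$. Given $\mathcal F$, the other $b$-transitions are independent and uniform. Whenever we condition on $\mathcal F$, we assume (3) and the bound on $|E|$.

Define

$$row(q)=\big(H(q),H(qb),\dots,H(qb^\Lambda)\big).$$

A state is *ambiguous* if another state has the same row.

**Lemma 5** *Whp at most $n^{1-\Omega(1)}$ states are ambiguous.*

*Proof.* Condition on $\mathcal F$. The *path* of $q$ is $q,qb,\dots,qb^\Lambda$. Call $q$ *clean* if these states are distinct and outside $E$. For uniform $q$, the path consists of independent uniform states until it repeats or enters $E$. So the expected number of unclean states is at most $n^{1/2+o(1)}$.

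Consider a clean $q$ with $row(q)=row(q')$ and $q'\ne q$.

Case I) $q$ lies on the path of $q'$. Then $H(q')=H(q'b^j)$ for some $1\le j\le\Lambda$. In expectation this holds for $O(n/B)$ clean states $q'$. Each $q'$, clean or not, accounts for at most $\Lambda$ states $q$.

Case II) $q$ does not lie on the path of $q'$. Fix $q'$ and reveal its path. Then choose $q$ uniformly and reveal its path. The probability that $q$ is clean, the paths are disjoint and the rows agree is at most $(2/B)^{\Lambda+1}$. If instead the paths meet, we need $H(q)=H(q')$ and then a fresh transition into the path of $q'$. Since $B^\Lambda\ge n$, both probabilities are $O(1/(nB))$. This gives $O(n/B)$ pairs in expectation.

Markov's inequality concludes the proof. □

Put $\Gamma=4J+3\Lambda$ and $\rho=\Gamma+3$. The *signature* of $q$ consists of the bit "$q\in F$" and the values $H(qw)$ for $|w|\le\rho$. Distinct states $q,q'$ are *twins* if $qc=q'c$ for every letter $c$.

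**Lemma 6** *Whp any two distinct states with the same signature are twins, and hence equivalent.*

*Proof.* Assume Remark 1, and let $q\ne q'$ not be twins.

*Step 1: a direction in which the states do not merge.* A word $v$ with $|v|\le\rho$ *merges* if $qv=q'v$. We claim that some word $w_0$ of length 2 is a prefix of no merging word. Let $\mathcal N(q)=\{qv:|v|\le\rho\}$. Up to exchanging $q$ and $q'$, there are three cases.

Case I) Distinct words of length at most $\rho$ lead from $q$ to distinct states. Then the prefix-minimal merging words end in distinct states, each entered by two transitions. By Remark 1 there are at most two such words. A word of length 1 is prefix-comparable with $k$ words of length 2, and a longer word with only one. So $w_0$ exists, unless $k=2$ and both letters merge. In that event the states would be twins.

Case II) Case I fails for both states, and $q'\notin\mathcal N(q)$. Explore from $\{q,q'\}$, beginning with $\mathcal N(q)$. This already uses one surplus transition. Consider the words of length at most $\rho$ whose path from $q'$ first enters $\mathcal N(q)$ at their last letter. Two such words would produce two more surplus transitions, so there is at most one. It is nonempty and is a prefix of every merging word. Hence $w_0$ exists.

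Case III) $q'\in\mathcal N(q)$ and $q\in\mathcal N(q')$. The exploration of radius $2\rho$ from $q$ contains all the paths in question, and a transition into $q$. That transition is its only surplus one. So no state is entered twice, and no word merges.

If the states $qw_0b^i$ with $i\le3\Gamma$ are distinct, put $w=w_0$. Otherwise put $w=w_0a$. In the second case, the repetition uses the only surplus transition allowed from $qw_0$. In both cases, $x=qw$ and $y=q'w$ satisfy

$$xb^\Gamma\ne yb^\Gamma,\qquad x,xb,\dots,xb^{3\Gamma}\text{ are distinct.}\tag{4}$$

*Step 2: paths rarely meet $E$.* Whp every $b$-path of length $\Gamma$ contains at most $2J$ distinct states of $E$. Otherwise three distinct states of $R_0$ would reach a common state, each within $J+\Gamma$ steps of $b$. For a fixed triple this requires two surplus transitions, so it has probability $O(n^{-2})$. The set $R_0$ is independent of the $b$-transitions, and whp $|R_0|^3=o(n^2)$.

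*Step 3: $H$ separates the paths.* Condition only on $\mathcal F$. Fix any states $x,y$, and reveal their $b$-paths simultaneously. A state is *new* at time $i$ if neither path visited it earlier. Call a time $i<\Gamma$ *fresh* if $xb^i\ne yb^i$ and one of these two states is new and outside $E$.

At a fresh time, $H(xb^{i+1})=H(yb^{i+1})$ has conditional probability at most $2/B$, by (3). So the probability that there are at least $3\Lambda$ fresh times and $H$ agrees along the two paths is at most $(2/B)^{3\Lambda}=O(n^{-3})$. Whp this happens for no pair $x,y$.

Under (4), one of $xb^i,yb^i$ is new at every time $i<\Gamma$. Indeed, if $xb^i$ is not new, then $xb^i=yb^j$ for some $j<i$, and so $yb^i=xb^{2i-j}$. This state does not occur earlier on the path of $x$. If it occurred earlier on the path of $y$, the path of $x$ would repeat within $3\Gamma$ steps.

By Step 2, at most $4J$ of these new states lie in $E$. There are thus at least $3\Lambda$ fresh times, and $H(qwb^i)\ne H(q'wb^i)$ for some $i\le\Gamma$. □

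### 3.4. The Learner LSA

Reading every signature would waste a large constant factor. The learner therefore keeps a table $next$, which predicts the row of a successor from the current row. Checking a prediction costs only $\Lambda+1$ queries. In addition, $row(qb)$ is a shift of $row(q)$ with just one new entry. This is the source of the factor $k-1$ in place of $k$.

In Figure 1, the row and signature of a word are those of the state it reaches.

```
Procedure LSA
 1) list the tokens, choose their codes, and find the words e_G;
 2) S := {λ}; next := empty table; read row(λ); query λ;
 3) for each s in S, in order of insertion
 4)    compute row(sw) for all |w| ≤ ρ+1 by calls to Extend;
 5)    for each letter c
 6)       query sc, which completes its signature;
 7)       if no word of S has this signature then add sc to S;
 8)       let the c-transition of s lead to the word of S
             with this signature;
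 9) output the DFA with states S, initial state λ, final states S ∩ L;

Procedure Extend(u, c)            // row(u) is known
 1) if next[row(u), c] is defined then
 2)    test its Λ+1 entries on uc, ucb, ...; if all pass, return it;
 3) read row(uc);                 // only its last entry when c = b
 4) if next[row(u), c] is undefined then store row(uc) there;
 5) return row(uc);
```

Figure 1: Learning by steering

*Correctness of LSA.* Assume the conclusions of the lemmas. Every row that the learner uses has been read or tested, so it is correct. The words of $S$ reach distinct states, so $|S|\le N$. By Lemma 6, if the output has a $c$-transition from $s$ to $s'$, then $q_0sc$ and $q_0s'$ are equivalent. By induction on the input word, the output accepts $L$.

*Query analysis of LSA.* Line 1 costs $O(n^{1/10})$ queries. There are $O(n)$ calls to Extend, so the tests and line 6 cost $O(n)$ queries.

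Each entry of $next$ is filled once, and at most $N$ rows occur. Filling the table costs at most

$$Nt\big((k-1)(\Lambda+1)+1\big)$$

queries.

Any other read in Extend follows a wrong prediction, which requires $q_0u$ to be ambiguous. Let $v(x)$ count the pairs $(q,w)$ with $|w|\le\rho$ and $qw=x$. The number of wrong predictions is at most the sum of $v(x)$ over ambiguous $x$.

For $q\ne q'$ and fixed $w,w'$, we have $\Pr[qw=q'w']=O(1/n)$. Hence $\mathbb E\sum_xv(x)^2=O(n)$. Lemma 5 and the Cauchy–Schwarz inequality show that whp there are $o(n)$ wrong predictions. They cost $o(nt)$ queries.

Since $t\to\infty$, the total is whp at most

$$\left(k-1+\frac k\Lambda+o(1)\right)\frac{\nu n\log n}{\log D}.$$

Taking $\Lambda$ large and $\varepsilon'$ small gives the two query bounds.

For correction queries, all but $O(n)$ answers have length $h\le(1-\varepsilon')\ell$. By Remark 2, the others have total length $o(n\log n)$. Repeating a test if necessary, we may assume that at least $I/(\ell\log k)$ queries are asked. The average length is then at most $(1-\varepsilon'+o(1))\ell\le\ell$.

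*Time analysis of LSA.* We have $|z_j|=O(n^{j+1})$, and $J$ is an absolute constant. So all queried words have polynomial length, and all searches take polynomial time. The learner stops if it exceeds its query budget. Theorem 1 follows. □

## 4. Lower Bounds and Comparative Results

**Theorem 7** *Fix $\varepsilon>0$. Any learner, even a randomized one with unlimited time, has probability $o(1)$ of identifying $L$ within any one of the following limits.*

1. *$(1-\varepsilon)I$ membership queries.*
2. *$(1-\varepsilon)I/(\ell\log k)$ correction queries, with answers of average length at most $\ell$, where $\ell\to\infty$.*
3. *$(1-\varepsilon)I/(\ell_{\max}\log k)$ correction queries, with no restriction on the answers.*

The proof is a counting argument based on the next lemma.

**Lemma 8** *There is an event $\mathcal G$, holding whp, such that $\Pr[\mathcal G\text{ and }L=L']\le2^{-(1-o(1))I}$ uniformly over all languages $L'$.*

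*Proof.* Use the palette $\{\text{yes},\text{no}\}$. By Lemma 4, whp the signature of a state is determined by the language it accepts. By Lemma 6, distinct equivalent states are then twins. The expected number of triples of mutual twins is at most $n^{3-2k}=o(1)$.

Let $\mathcal G$ be the event that every equivalence class has at most two states, that $N\ge N_0$ for a suitable $N_0=(\nu-o(1))n$, and that Remark 2 holds.

Suppose that $\mathcal G$ holds and $L=L'$. Map each state in the accessible set $U$ to the left quotient of $L'$ that it accepts. This map is at most two-to-one, so it leaves at most two possible targets for each transition from $U$. There are at most $2^n$ choices of $U$, and at most $n^{|U|}$ choices of the map. The probability is therefore at most

$$2^n\max_{N_0\le j\le n}n^j(2/n)^{kj}\le2^{(k+1)n}\,n^{-(k-1)N_0}.\qquad\square$$

*Proof of Theorem 7.* Fix the learner's coins, so that its output is determined by its sequence of answers. By Lemma 8, it suffices to show that at most $2^{(1-\varepsilon+o(1))I}$ sequences respect the limit. Let $T$ be the allowed number of queries.

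For membership queries there are fewer than $2^{T+1}$ sequences.

For corrections, all answers are words when $\mathcal G$ holds. Give a word of length $j$ the weight

$$\frac1{\ell+1}\left(\frac{\ell}{k(\ell+1)}\right)^j .$$

These weights sum to 1 over $\Sigma^*$. A sequence of at most $T$ words with total length at most $T\ell$ has product weight at least $(e(\ell+1)k^\ell)^{-T}$. So the number of such sequences is at most

$$(T+1)\big(e(\ell+1)k^\ell\big)^T.\tag{5}$$

For $\ell\to\infty$ this is $2^{(1+o(1))T\ell\log k}$, which proves part 2. Part 3 follows by taking $\ell=\ell_{\max}+4$. □

By Theorems 1 and 7, the optimal numbers of queries satisfy

$$MQ\sim(k-1)\nu n\log n,\qquad CQ\sim\frac{MQ}{\min(\ell,\ell_{\max})\,\log k},$$

where $\ell\to\infty$ is the allowed average length of the answers. Without a restriction on $\ell$, one correction is worth asymptotically $\log((\ln n)/p)$ membership queries. Table 1 gives three instances.

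Table 1: Asymptotically optimal numbers of queries over two letters, where $\nu\approx0.797$

| $p$ | Length of a typical correction | MQs | CQs |
|---|---|---|---|
| $1/2$ | $O(1)$ | $\nu n\log n$ | $\nu n\log n/\log\log n$ |
| $1/\log n$ | $\log\log n$ | $\nu n\log n$ | $\nu n\log n/(2\log\log n)$ |
| $2^{-\sqrt{\log n}}$ | $\sqrt{\log n}$ | $\nu n\log n$ | $\nu n\sqrt{\log n}$ |

Bound (5) also shows that a learner whose answers have bounded average length needs $\Omega(n\log n)$ correction queries. So on the uniformly random DFA, an unbounded saving is possible only by provoking unusually long corrections.

## 5. Concluding Remarks

For optimal learners on random binary DFA, the rule $MQ/\ell$ suggested in [3] is asymptotically exact, and no equivalence queries are needed. The largest useful $\ell$ is set by the longest corrections in the automaton, which can be much longer than the typical ones. The learner can reach them because a random automaton can be made to report a chosen function of the tokens through its own answers.

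These results are asymptotic. The exponent $\eta$ is tiny and the queries of LSA are very long, so we make no claim about practical performance. We do not know whether the same constants can be attained with words of polylogarithmic length. Our analysis also assumes $p\ge n^{-o(1)}$, and it leaves open the constants for automata with far fewer final states.

## Annex, Proofs of Remarks

*Proof of Remark 1.* The number of surplus transitions equals the number of revealed transitions, minus the number of known states, plus $|U|$. It does not depend on the order of exploration and never decreases, so it suffices to explore the whole ball. This reveals $n^{o(1)}$ transitions, each surplus with conditional probability at most $n^{-1+o(1)}$. More than $|U|$ are surplus with probability at most $n^{-|U|-1+o(1)}$. A union bound over $U$ finishes the proof. □

*Proof of Remark 2.* Let $g=\lceil\ell_{\max}\rceil+3$. By Remark 1, a breadth-first exploration of radius $g$ from any state has a complete subtree below some letter. It therefore finds at least $k^{g-1}\ge4(\ln n)/p$ states. Finality is independent of the transitions, so the probability that none of these states is final is at most $n^{-4}$. Take a union bound over the starting states. □

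*Proof of Remark 3.* Let $\xi_1,\xi_2,\dots$ be independent samples from $\pi$, and let $\tau$ be the index of the first repetition. Among $j$ samples, the number of equal pairs has mean $\binom j2\sigma^2$. Its variance is at most $j^2\sigma^2+j^3\sigma^3$, since $\sum_x\pi(x)^3\le\sigma^3$. By Chebyshev's inequality, a block of $O(1/\sigma)$ samples contains a repetition with probability at least $1/2$. Hence $\mathbb E\tau=O(1/\sigma)$.

The event $\tau\ge i$ is independent of $\xi_i,\xi_{i+1},\dots$, so

$$\Pr\big[x\in\{\xi_1,\dots,\xi_\tau\}\big]\le\pi(x)\,\mathbb E\tau.\tag{6}$$

*Part 1.* Generate the successive images of $x$ by this sequence, until it hits $x$ or repeats. Then apply (6).

*Part 2.* Let $X,Y$ be independent samples from $\pi$. Generate the orbit of $X$ as $\xi_1=X,\dots,\xi_{\tau-1}$. Let $W$ be its $\pi$-mass and $\kappa$ its cycle length. Summing over $i$ as for (6), we get, for every $\kappa_0$,

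$$\mathbb EW\le\sigma^2\mathbb E\tau=O(\sigma),\qquad \Pr[\kappa\le\kappa_0]\le\kappa_0\sigma^2\mathbb E\tau=O(\kappa_0\sigma).\tag{7}$$

Generate the orbit of $Y$ by an independent sequence $\zeta_1=Y,\zeta_2,\dots$, until it repeats or meets the orbit of $X$. If $f^n(X)=f^n(Y)$, the first meeting is $\zeta_j=\xi_i$ with $j\equiv i\pmod\kappa$.

A first meeting with $j>j_0$ has probability at most $\Pr[\tau>j_0]=O(1/(\sigma j_0))$. Given an orbit of $X$ with $\kappa>\kappa_0$, a suitable meeting with $j\le j_0$ has probability at most $(j_0/\kappa_0+1)W$. Taking $\kappa_0=\sigma^{-2/3}$ and $j_0=\sigma^{-4/3}$ makes every term $O(\sigma^{1/3})$.

*Part 3.* We first show that $\Pr[d(X)=d(Y)]=O(\sigma)$. If the first meeting is $\zeta_j=\xi_i$, then $d(Y)=j-1+d(\xi_i)$. So each $i$ allows only one $j$, and this case contributes at most $\mathbb EW$. If the orbits do not meet, the orbit of $Y$ must close at $\zeta_j$ with $j=d(X)+1$. By (6), applied to $\zeta_{j+1},\zeta_{j+2},\dots$, this has probability at most $\sigma^2\mathbb E\tau$.

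We also have $d(X)\le\tau$ and $|Z|\ge\kappa$. By Markov's inequality and (7), there is an absolute constant $A$ such that, with probability at least $1/2$,

$$\mathrm{coll}(d)\le A\sigma,\qquad \sum_x\pi(x)d(x)\le A/\sigma,\qquad |Z|\ge1/(A\sigma).$$

These conditions depend only on $Z$ and on the restriction of $f$ to its complement. Fix such data. The restriction of $f$ to $Z$ is a uniform permutation, because every permutation has the same weight $\prod_{x\in Z}\pi(x)$. It is a single cycle with probability $1/|Z|\ge1/m$. Condition on this too.

If $X$ and $Y$ enter $Z$ at different points, then $f^n(X)=f^n(Y)$ with probability at most $1/(|Z|-1)=O(\sigma)$. If they enter at the same point, equality requires $d(X)\equiv d(Y)\pmod{|Z|}$. By Cauchy–Schwarz, each value of $d(X)-d(Y)$ has probability at most $\mathrm{coll}(d)$. Treating depths above $j_0=\sigma^{-3/2}$ separately, we bound the probability of the congruence by

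$$\frac{2A}{\sigma j_0}+\left(\frac{2j_0}{|Z|}+1\right)A\sigma=O(\sigma^{1/2}).$$

So $\mathrm{coll}(f^n)$ has conditional expectation $O(\sigma^{1/2})$. With conditional probability at least $1/2$, it is at most twice that expectation. The three probabilities multiply to at least $1/(4m)$. □
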